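# A SHORT PROOF THAT BACKFITTING CONVERGES FOR SYMMETRIC SMOOTHERS WITH EIGENVALUES IN [0, 1]

Claude

*Autonomous unpublished manuscript*

Buja, Hastie and Tibshirani showed that backfitting converges to a solution of the normal equations of an additive model whenever the smoother matrices are symmetric with eigenvalues in $[0,1]$. We give a self-contained proof of this theorem in two short steps. Completing a square shows that the changes made by the algorithm tend to zero. Linearity then forces them to shrink geometrically, so they can be summed. The proof allows any number of smoothers, singular smoothers, exact concurvity and arbitrary starting values. It uses no generalized inverse, Jordan decomposition or theorem on alternating projections, and the existence of a solution is part of its conclusion.

*AMS subject classifications.* Primary 62G08; secondary 65F10.

*Key words and phrases.* Additive model, backfitting, concurvity, Gauss–Seidel algorithm, linear smoother.

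**1. Introduction.** Consider a response vector $\mathbf y\in\mathbb R^n$ that is to be approximated by a sum $\mathbf f_1+\cdots+\mathbf f_p$, with one term for each of $p$ covariates. Each covariate comes with an $n\times n$ *smoother matrix* $S_j$. The *backfitting* algorithm [Friedman and Stuetzle (1981)] visits the terms in turn, and recomputes each one by smoothing what the others leave unexplained.

The main theorem of Buja, Hastie and Tibshirani (1989), hereafter BHT, is their Theorem 9. It states that this process converges to a solution of the associated normal equations if every $S_j$ is symmetric with eigenvalues in $[0,1]$. The class includes cubic smoothing splines and all least-squares projections. The difficulty is that the equations are usually singular, a phenomenon BHT call *concurvity*. Backfitting decreases a penalized sum of squares, but that criterion is flat in the singular directions, and its convergence does not by itself keep the individual terms from drifting.

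BHT first prove that a solution exists and identify the flat directions. They then analyze the error by means of a complex seminorm and the Jordan decomposition. Ansley and Kohn (1994) gave a simple geometric proof in a more general penalized least-squares setting, based on the alternating projection theorem of Halperin (1962). The result can also be reached through the theory of semidefinite linear systems; see Keller (1965) and Lee, Wu, Xu and Zikatanov (2006).

Here we study the *steps* of the algorithm, that is, the differences between successive iterates. Unlike the errors, the steps are defined without reference to a solution, so nothing about the solutions has to be established first. Section 2 fixes the setting, and Section 3 contains the whole proof. In Section 4 we describe the limit, treat over-relaxation, and compare the argument with earlier ones, giving the sources of its ingredients.

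*Notation.* Vectors are bold, $^t$ denotes transposition and $\|\cdot\|$ is the Euclidean norm. The range and nullspace of $S$ are $\mathscr R(S)$ and $\mathscr N(S)$. We stack $\mathbf f_1,\dots,\mathbf f_p$ into $\mathbf f\in\mathbb R^{np}$ and write $\mathbf f_+=\sum_j\mathbf f_j$. A sequence $\mathbf x^m$ converges *geometrically* to $\mathbf x^\infty$ if $\|\mathbf x^m-\mathbf x^\infty\|\le C\gamma^m$ for some constants $C$ and $0<\gamma<1$.

**2. The additive model.**

2.1. *The normal equations and backfitting.* The normal equations are

$$\mathbf f_j=S_j\Big(\mathbf y-\sum_{k\ne j}\mathbf f_k\Big),\qquad j=1,\dots,p. \tag{1}$$

The vector in parentheses is the $j$th *partial residual*. Backfitting starts from any $\mathbf f^0\in\mathbb R^{np}$, and its $(m+1)$st cycle consists of the updates

$$\mathbf f_j^{m+1}=S_j\Big(\mathbf y-\sum_{k<j}\mathbf f_k^{m+1}-\sum_{k>j}\mathbf f_k^{m}\Big),\qquad j=1,\dots,p. \tag{2}$$

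Each update is an affine map of $\mathbf f$, so a full cycle has the form

$$\mathbf f^{m+1}=\mathbf T\mathbf f^m+\mathbf b. \tag{3}$$

The matrix $\mathbf T$ depends only on the smoothers, and $\mathbf b=\mathbf 0$ if $\mathbf y=\mathbf 0$. The steps are $\mathbf d^m=\mathbf f^{m+1}-\mathbf f^m$.

2.2. *The class of smoothers.* Let $S$ be symmetric with eigenvalues in $[0,1]$. Since $\theta\ge\theta^2$ on this interval, $S-S^2$ is nonnegative definite. Equivalently,

$$\mathbf v^tS\mathbf v\ge\|S\mathbf v\|^2\qquad\text{for all }\mathbf v\in\mathbb R^n. \tag{4}$$

Symmetry and (4) are all that we use about the smoothers.

**3. Convergence of the backfitting algorithm.**

3.1. *The steps tend to zero.* We keep track of the vector that each smoother last received as input.

LEMMA 1. *If every $S_j$ is symmetric with eigenvalues in $[0,1]$, then $\sum_m\|\mathbf d^m\|^2<\infty$ for all $\mathbf y$ and $\mathbf f^0$.*

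PROOF. From the end of the first cycle on, we have $\mathbf f_j=S_j\mathbf u_j$, where $\mathbf u_j$ is the partial residual from which $\mathbf f_j$ was last computed. Put

$$Q=\Big\|\mathbf y-\sum_{k=1}^pS_k\mathbf u_k\Big\|^2+\sum_{k=1}^p\mathbf u_k^t(S_k-S_k^2)\mathbf u_k. \tag{5}$$

By (4), $Q\ge0$. An update of the $j$th term replaces $\mathbf u_j$ by $\mathbf z=\mathbf y-\sum_{k\ne j}S_k\mathbf u_k$. The part of $Q$ that involves $\mathbf u_j$ is

$$\|\mathbf z-S_j\mathbf u_j\|^2+\mathbf u_j^t(S_j-S_j^2)\mathbf u_j=(\mathbf u_j-\mathbf z)^tS_j(\mathbf u_j-\mathbf z)+\mathbf z^t(I-S_j)\mathbf z; \tag{6}$$

by symmetry, both sides equal $\mathbf z^t\mathbf z-2\mathbf z^tS_j\mathbf u_j+\mathbf u_j^tS_j\mathbf u_j$. The update removes the first term on the right and leaves the second unchanged. By (4), it therefore lowers $Q$ by at least $\|S_j\mathbf u_j-S_j\mathbf z\|^2$, which is the squared change in $\mathbf f_j$.

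Let $Q_m$ be the value of $Q$ after $m\ge1$ cycles. Adding over one cycle gives $\|\mathbf d^m\|^2\le Q_m-Q_{m+1}$, and hence $\sum_{m\ge1}\|\mathbf d^m\|^2\le Q_1$. □

3.2. *From vanishing steps to convergence.* A general sequence can have vanishing steps and still diverge. An affine recursion in finite dimensions cannot.

LEMMA 2. *Let $\mathbf f^m$ satisfy (3) for an arbitrary square matrix $\mathbf T$ and vector $\mathbf b$. If $\mathbf d^m\to\mathbf 0$, then $\mathbf f^m$ converges geometrically.*

PROOF. Subtracting consecutive instances of (3) gives $\mathbf d^{m+1}=\mathbf T\mathbf d^m$. Thus, for each $m$, $\mathbf T^k\mathbf d^m=\mathbf d^{m+k}\to\mathbf 0$ as $k\to\infty$. By linearity, $\mathbf T^k\mathbf v\to\mathbf 0$ for every $\mathbf v$ in the span $V$ of the steps. Applying this to the finitely many vectors of an orthonormal basis of $V$, we find one $k\ge1$ such that $\|\mathbf T^k\mathbf v\|\le\frac12\|\mathbf v\|$ for all $\mathbf v\in V$. In particular,

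$$\|\mathbf d^{m+k}\|\le\tfrac12\|\mathbf d^m\|\qquad\text{for all }m.$$

So $\|\mathbf d^m\|=O(2^{-m/k})$, and $\mathbf f^m=\mathbf f^0+\sum_{l<m}\mathbf d^l$ converges with error $O(2^{-m/k})$. □

THEOREM 3. *Let $S_1,\dots,S_p$ be symmetric $n\times n$ matrices with eigenvalues in $[0,1]$. For every response $\mathbf y$ and every starting value $\mathbf f^0$, the backfitting iterates $\mathbf f^m$ converge geometrically, and their limit solves the normal equations (1).*

PROOF. The steps tend to zero by Lemma 1, so the iterates converge geometrically by Lemma 2. Letting $m\to\infty$ in (2) gives (1). □

This is Theorem 9 of BHT. It contains their Theorem 2, which asserts that (1) has a solution for every $\mathbf y$ under the same assumptions.

REMARK. If $\mathbf f^0=\mathbf 0$, the proof of Lemma 1 can begin at once with all $\mathbf u_j=\mathbf 0$, and it gives $\sum_{m\ge0}\|\mathbf d^m\|^2\le\|\mathbf y\|^2$. One of the first $M$ cycles therefore has squared step at most $\|\mathbf y\|^2/M$, whatever the values of $n$ and $p$. The squared step is the stopping criterion used in Section 5.3 of BHT. It should not be confused with the distance to the limit.

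**4. Further consequences and related proofs.** Nothing in this section is needed for Theorem 3.

4.1. *Concurvity and the limit.* The *concurvity space* $\mathscr C$ is the set of solutions of (1) with $\mathbf y=\mathbf 0$. Its description, which is part of Theorem 5 of BHT, also follows directly from (4).

PROPOSITION 4. *If every $S_j$ is symmetric with eigenvalues in $[0,1]$, then $\mathbf g\in\mathscr C$ iff $\mathbf g_+=\mathbf 0$ and $S_j\mathbf g_j=\mathbf g_j$ for all $j$.*

PROOF. Membership in $\mathscr C$ means that $\mathbf g_j=S_j\mathbf u_j$ with $\mathbf u_j=\mathbf g_j-\mathbf g_+$, so the conditions are sufficient. Conversely, if $\mathbf g\in\mathscr C$, then (4) gives $\mathbf u_j^t\mathbf g_j\ge\|\mathbf g_j\|^2$, that is, $\mathbf g_+^t\mathbf g_j\le0$. Summing over $j$ yields $\|\mathbf g_+\|^2\le0$. Hence $\mathbf g_+=\mathbf 0$ and $\mathbf g_j=S_j\mathbf g_j$. □

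We can now recover the account of the limit given in Section 4.1 of BHT.

COROLLARY 4.1. *Under the assumptions of Theorem 3, $\mathbf T^m$ converges to a (possibly oblique) projection $\mathbf T^\infty$ onto $\mathscr C$. If $\tilde{\mathbf f}$ is any solution of (1), the limit of backfitting is*

$$\mathbf f^\infty=\tilde{\mathbf f}+\mathbf T^\infty(\mathbf f^0-\tilde{\mathbf f}).$$

*The fit $\mathbf f_+^\infty$ does not depend on $\mathbf f^0$.*

PROOF. By Theorem 3 with $\mathbf y=\mathbf 0$, the sequence $\mathbf T^m\mathbf g$ has a limit in $\mathscr C$ for every $\mathbf g$. If $\mathbf g\in\mathscr C$, no update changes it, and the limit is $\mathbf g$. This proves the first assertion. For general $\mathbf y$, no update changes $\tilde{\mathbf f}$, so $\mathbf f^m-\tilde{\mathbf f}=\mathbf T^m(\mathbf f^0-\tilde{\mathbf f})$, and the formula follows. Finally, $\mathbf f_+^\infty=\tilde{\mathbf f}_+$ by Proposition 4. □

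4.2. *Successive over-relaxation.* Fix $\omega_1,\dots,\omega_p\in(0,2)$, and replace the $j$th update by

$$\mathbf f_j\leftarrow(1-\omega_j)\mathbf f_j+\omega_jS_j\Big(\mathbf y-\sum_{k\ne j}\mathbf f_k\Big). \tag{7}$$

PROPOSITION 5 [BHT, Proposition 11]. *Under the assumptions of Theorem 3, cyclic application of (7) with fixed $\omega_j\in(0,2)$ converges geometrically to a solution of (1), for every $\mathbf y$ and $\mathbf f^0$.*

The proof is in the Appendix. For starting values with $\mathbf f_j^0\in\mathscr R(S_j)$, only a constant in the argument of Section 3 changes.

4.3. *Related proofs.* The original proof proceeds through the following stages.

1. A penalized criterion is defined with generalized inverses $S_j^-$ and range constraints, and its stationary points are identified with the solutions of (1) (Section 3.3.2 of BHT).
2. A solution is shown to exist (Theorem 2), and the iteration is centered there.
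3. The zeros of the homogeneous criterion are identified with $\mathscr C$ (Theorem 5), and $\mathscr C$ with the fixed points of $\mathbf T$ (Proposition 7).
4. Strict descent in a complex seminorm locates the eigenvalues of $\mathbf T$ and excludes a nilpotent part at the eigenvalue 1 (Theorem 8).
5. The Jordan decomposition gives convergence of $\mathbf T^m$ (Lemma 8.1).

We keep their criterion and the idea of descent. Indeed, their penalty $\mathbf f_j^t(S_j^--I)\mathbf f_j$ equals the one in (5) when $\mathbf f_j=S_j\mathbf u_j$. But we never need to find the minimizers of $Q$, or even to know that there are any. Stages 1–3 therefore disappear, and Lemmas 1 and 2 take the place of stages 4 and 5.

The proof of Ansley and Kohn (1994) rests on Halperin's theorem: if $P_1,\dots,P_p$ are orthogonal projections in a Hilbert space, then $(P_p\cdots P_1)^m$ converges strongly to the orthogonal projection onto the intersection of their ranges. To reach Theorem 3 by that route, one must represent the updates as orthogonal projections, invoke or prove Halperin's theorem, and then recover the individual terms in the degenerate case. Section 3 needs none of these.

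In $\mathbb R^n$, Halperin's theorem is in fact a special case of Theorem 3. Take $S_j=I-P_j$ and $\mathbf f^0=\mathbf 0$. Since $P_j\mathbf f_j=\mathbf 0$ throughout, the $j$th update multiplies the residual $\mathbf y-\mathbf f_+$ by $P_j$. Hence $(P_p\cdots P_1)^m\mathbf y\to\mathbf r=\mathbf y-\mathbf f_+^\infty$. By (1), $\mathbf r$ lies in $\bigcap_j\mathscr R(P_j)$, and $\mathbf y-\mathbf r\in\sum_j\mathscr N(P_j)$ is orthogonal to that intersection.

The ingredients of Section 3 have precedents. Bounding squared steps by the decrease of an objective is standard for coordinate descent [see, for example, Luo and Tseng (1992)]. The substitution $\mathbf f_j=S_j\mathbf u_j$ is analogous to the kernel parametrization of splines [Wahba (1990)].

We also claim no novelty for the statement of Lemma 2, which can be deduced from the classical Jordan-form theory of convergent matrices [reviewed by Bauschke, Bello Cruz, Nghia, Phan and Wang (2014)]. Vanishing of the steps is known in fixed point theory as *asymptotic regularity*. To our recollection, Dax (1990) also uses descent and vanishing steps to study singular linear systems. Bauschke, Lukens and Moursi (2016), Corollary 3.6, derive geometric convergence from asymptotic regularity for a finite-dimensional affine map that is nonexpansive and has a fixed point.

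It matters here that Lemma 2 needs neither of the last two assumptions. The existence of a fixed point is among the things we want to prove. Moreover, $\mathbf T$ can increase Euclidean length: for $n=1$, $p=2$ and $S_1=S_2=1$, it sends $(0,1)^t$ to $(-1,1)^t$. Our contribution is to arrange these elementary ingredients into a complete proof that requires no preliminary study of the normal equations.

**5. Discussion.** For symmetric smoother matrices with eigenvalues in $[0,1]$, the main points are as follows.

1. The assumptions on the smoothers serve only to make the steps of backfitting tend to zero. This takes one identity, (6), and one inequality, (4).
2. Linearity and finite dimension turn vanishing steps into geometric convergence of every term. Concurvity requires no separate treatment.
3. Consistency of the normal equations follows from convergence.

We have not treated the separate two-smoother result of BHT (their Theorem 10), which permits eigenvalues in $(-1,1]$, nor any infinite-dimensional setting. The argument suggests two questions.

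(i) Lemma 2 applies to backfitting with any linear smoothers. For which asymmetric smoothers can one show directly that the steps tend to zero?

(ii) The proof gives no value for the halving time $k$ in Lemma 2. Can a useful bound in terms of approximate concurvity be obtained by equally elementary means?

## APPENDIX

**A.1. Proof of Proposition 5.** A relaxed cycle again has the form (3), and we use $\mathbf T$ and $\mathbf b$ for its linear and constant parts. Let $W=\mathscr R(S_1)\times\cdots\times\mathscr R(S_p)$. The updates (7) preserve $W$ for every $\mathbf y$, so $\mathbf b\in W$ and $\mathbf TW\subset W$.

(a) Suppose that $\mathbf f^0\in W$, and write $\mathbf f_j=S_j\mathbf u_j$. With $\mathbf z$ as in Lemma 1, the update (7) is effected by $\mathbf u_j\leftarrow(1-\omega_j)\mathbf u_j+\omega_j\mathbf z$. This multiplies $\mathbf u_j-\mathbf z$ by $1-\omega_j$ and changes $\mathbf f_j$ by $\boldsymbol\delta=\omega_jS_j(\mathbf z-\mathbf u_j)$. By (6) and (4), $Q$ falls by

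$$\omega_j(2-\omega_j)(\mathbf u_j-\mathbf z)^tS_j(\mathbf u_j-\mathbf z)\ge\frac{2-\omega_j}{\omega_j}\|\boldsymbol\delta\|^2.$$

Since $Q\ge0$, the steps are square summable, and Lemma 2 gives convergence.

(b) For general $\mathbf f^0$, let $\mathbf H$ be the orthogonal projection onto $W$. Put $\mathbf g^m=\mathbf H\mathbf f^m$ and $\mathbf h^m=\mathbf f^m-\mathbf g^m$. By (7), $\mathbf h_j^m=(1-\omega_j)^m\mathbf h_j^0$, so $\sum_m\|\mathbf h^m\|<\infty$. Applying $\mathbf H$ to (3) gives $\mathbf g^{m+1}=\mathbf T\mathbf g^m+\mathbf b+\mathbf H\mathbf T\mathbf h^m$. Therefore

$$\mathbf g^m=\mathbf x^m+\sum_{l<m}\big(\mathbf T^{m-1-l}\mathbf H\big)\mathbf T\mathbf h^l,$$

where $\mathbf x^m$ is the relaxed iteration started at $\mathbf g^0\in W$. By (a), $\mathbf x^m$ converges. By (a) with $\mathbf y=\mathbf 0$, the matrices $\mathbf T^k\mathbf H$ converge, and so they are bounded. The sum then converges as $m\to\infty$ by dominated convergence. Thus $\mathbf f^m=\mathbf g^m+\mathbf h^m$ converges, and by Lemma 2 it does so geometrically.

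In both cases, passing to the limit in (7) and dividing by $\omega_j$ gives (1). □

## REFERENCES

ANSLEY, C. F. and KOHN, R. (1994). Convergence of the backfitting algorithm for additive models. *J. Austral. Math. Soc. Ser. A* **57** 316–329.

BAUSCHKE, H. H., BELLO CRUZ, J. Y., NGHIA, T. T. A., PHAN, H. M. and WANG, X. (2014). Optimal rates of convergence of matrices with applications. arXiv:1407.0671.

BAUSCHKE, H. H., LUKENS, B. and MOURSI, W. M. (2016). Affine nonexpansive operators, Attouch–Théra duality and the Douglas–Rachford algorithm. arXiv:1603.09418.

BUJA, A., HASTIE, T. and TIBSHIRANI, R. (1989). Linear smoothers and additive models (with discussion). *Ann. Statist.* **17** 453–555.

DAX, A. (1990). The convergence of linear stationary iterative processes for solving singular unstructured systems of linear equations. *SIAM Rev.* **32** 611–635.

FRIEDMAN, J. H. and STUETZLE, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

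HALPERIN, I. (1962). The product of projection operators. *Acta Sci. Math. (Szeged)* **23** 96–99.

KELLER, H. B. (1965). On the solution of singular and semidefinite linear systems by iteration. *J. Soc. Indust. Appl. Math. Ser. B Numer. Anal.* **2** 281–290.

LEE, Y.-J., WU, J., XU, J. and ZIKATANOV, L. (2006). On the convergence of iterative methods for semidefinite linear systems. *SIAM J. Matrix Anal. Appl.* **28** 634–641.

LUO, Z.-Q. and TSENG, P. (1992). On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.* **72** 7–35.

WAHBA, G. (1990). *Spline Models for Observational Data.* SIAM, Philadelphia.
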